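\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lmm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\title[Consistent prediction of functional data]{On consistent prediction of missing functional data: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the reconstruction of partially observed curves that are unknown monotone transformations of a Gaussian process. Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari identified the optimal reconstruction in this model and proved that a rank-based estimator converges to it in probability. A short and elementary proof of their theorem is given. It uses a single inequality between sums of squares in place of the moment computations and uniform integrability of the original argument. When ranks are computed pairwise, the same proof yields almost sure convergence. For square integrable data, the truncation built into the estimator is also shown to be unnecessary.
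\end{abstract}

\maketitle

\section{Introduction}

A functional dataset consists of random curves $Y^1,\dots,Y^n$ on an interval $[0,T]$. The data are called \emph{fragmented} when the curve $Y^j$ is recorded only on a subset $\Delta_j$, typically a finite union of closed intervals. The best mean square reconstruction of a missing value $Y^j_t$ is its conditional expectation given the recorded fragment, and the statistical task is to estimate this quantity from the sample.

Linear reconstructions were studied by Kraus \cite{Kraus} and by Kneip and Liebl \cite{KL}. A tractable nonlinear model is $Y_t=f(t,X_t)$, with $X$ Gaussian and $f$ increasing in its second argument. This Gaussian copula model has been used for imputation in \cite{ZU} and for functional data in \cite{Dey}. Ilmonen, Shafik, Sottinen, Van Bever and Viitasaari \cite{ISSVV} described the optimal reconstruction in the model and estimated it by means of ranks. Their development culminates in the consistency of this estimator \cite[Theorem 3.2]{ISSVV}, which is the subject of the present paper. We know of no proof of it other than theirs.

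The difficulty lies in the covariance of $X$. It is estimated from normal scores, and since the normal quantile function is unbounded, the Glivenko--Cantelli theorem does not control the extreme observations. In \cite[Proposition B.1]{ISSVV}, the absolute moments of a score are written as multiple integrals over the sample, evaluated through a Beta identity, and bounded. Uniform integrability then gives convergence in every $L^p$. Two corollaries, two lemmas and the convergence of empirical quantile functions carry this over to the predictor.

The approach taken here is to discard the extreme observations. Suppose that the variances are one. Let $\xi_k,\eta_k$ be the scores at two times, let $\hat R$ be the average of $\xi_k\eta_k$, and let $V$ be the average of $\xi_k^2+\eta_k^2$. Both $V+2\hat R$ and $V-2\hat R$ are averages of squares, so dropping terms can only decrease them. This gives $V\pm2\hat R\ge 2\pm2R-o(1)$, where $R$ is the true covariance, that is,
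\begin{equation}\label{eq:idea}
2|\hat R-R|\le V-2+o(1).
\end{equation}
But the scores are a rearrangement of a fixed list of numbers, for which $V\le2+o(1)$. Everything else follows from the Glivenko--Cantelli theorem, Gaussian conditioning and continuity.

The ingredients have a long history. The mean square approximation of rank scores goes back to H\'ajek \cite{Hajek}. The principle that convergence follows from Fatou's lemma once the norms show no excess is associated with F.~Riesz and Scheff\'e; see \cite{Pratt} for a two-sided form. Inequality \eqref{eq:idea} applies this principle to the sample itself. For complete data, much finer results on the normal scores correlation are known \cite{RSZ,KW,HNW}, and none of them is used here. Gaussian conditioning by projection is classical \cite[Chapter 9]{Janson}. From \cite{ISSVV} we retain the martingale argument for refining the grid and the comparison of a sum of scores with an integral.

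The contribution is thus twofold. First, we prove the consistency theorem from two short lemmas, without using any result of \cite{ISSVV}, and obtain an almost sure version at no extra cost. Second, we show that for square integrable data three of its four nested limits can be merged, and that the integral defining the estimator need not be truncated.

Section \ref{sec:G} describes Gaussian prediction laws. Section \ref{sec:F} defines the estimator and states the main result. Appendix \ref{sec:prelim} lists the textbook facts on which we rely, and Appendix \ref{sec:proofs} gives the proofs. The Volterra special cases and the convergence rates of \cite{ISSVV} are not revisited.

\section{Prediction laws for Gaussian processes}\label{sec:G}

Let $X=(X_t)_{t\in[0,T]}$ be a centered Gaussian process with covariance $R$. For $D\subset[0,T]$, let $\F_D$ be the completed $\sigma$-algebra generated by $X_u$, $u\in D$, and let $H_D$ be the closed linear span of these variables in $L^2(\Omega)$. Denote by $m_t(D)$ the orthogonal projection of $X_t$ on $H_D$, and put
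$$
\rho(t,s|D)=\E\big[(X_t-m_t(D))(X_s-m_s(D))\big].
$$
The standard normal density and distribution function are $\phi$ and $\Phi$. The following statement covers Theorems 2.1, 2.2 and 2.4 of \cite{ISSVV}.

\begin{thm}\label{thm:G}
Let $D\subset[0,T]$ and $t,s\in[0,T]$.
\begin{enumerate}
\item[(a)] Given $\F_D$, the process $X$ is Gaussian with mean $m_\cdot(D)$ and covariance $\rho(\cdot,\cdot|D)$.
\item[(b)] Suppose that $X_u=\int_0^TK(u,v)\,dW_v$ for all $u$, with $W$ a Brownian motion and $K(u,\cdot)\in L^2([0,T])$. Exactly one $g_t\in L^2([0,T])$ solves
\begin{equation}\label{eq:fred}
\int_0^Tg_t(v)K(u,v)\,dv=\int_0^TK(t,v)K(u,v)\,dv,\qquad u\in D,
\end{equation}
and is orthogonal to all solutions of the homogeneous system. Moreover,
$$
m_t(D)=\int_0^Tg_t\,dW,\qquad
\rho(t,s|D)=\int_0^T[K(t,v)-g_t(v)][K(s,v)-g_s(v)]\,dv.
$$
\item[(c)] Suppose that $D$ is finite and $\bR=(R(u,v))_{u,v\in D}$ is invertible. With $\bb=(R(t,u))_{u\in D}$,
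$$
m_t(D)=\bb^\top\bR^{-1}(X_u)_{u\in D},\qquad \rho(t,t|D)=R(t,t)-\bb^\top\bR^{-1}\bb.
$$
\item[(d)] If $\F_{D_N}$ increases to $\F_D$, then $m_t(D_N)\to m_t(D)$ almost surely and in $L^2(\Omega)$, and $\rho(t,t|D_N)\to\rho(t,t|D)$.
\end{enumerate}
\end{thm}

\begin{rem}
In contrast with \cite{ISSVV}, part (b) does not assume that $X$ and $W$ span the same Gaussian space. The equations \eqref{eq:fred} are imposed on all of $D$, as in the proof of \cite[Theorem 2.1]{ISSVV}. The statement of that theorem omits the right endpoints of the observed intervals. This is immaterial if $X$ is mean square continuous, but in general they are needed. For instance, let $T=1$, $X_u=W_u$ for $u<1/2$, $X_u=W_{3/2-u}$ for $u\ge1/2$, and $D=[0,1/2]$. Then $m_{3/4}(D)=(W_{1/2}+W_1)/2$, while omitting the endpoint gives $W_{1/2}$.
\end{rem}

\section{Fragmented functional data}\label{sec:F}

We turn to the processes $Y_s=f(s,X_s)$, and write $\F^Y_D$ for the completed $\sigma$-algebra generated by $Y_u$, $u\in D$. The quantity to be estimated has the following form \cite[Theorem 3.1]{ISSVV}.

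\begin{thm}\label{thm:formula}
If every $f(s,\cdot)$ is Borel and injective, and $\E|Y_t|<\infty$, then
$$
\E[Y_t|\F^Y_D]=\int_\R f\big(t,m_t(D)+z\sqrt{\rho(t,t|D)}\big)\phi(z)\,dz,
$$
and the integral converges absolutely with probability one.
\end{thm}

\subsection{Consistency of the estimator}

Let $Y^k_s=f(s,X^k_s)$, where $X^1,X^2,\dots$ are independent copies of $X$. The curve $Y^k$ is observed at those points of a finite grid $\pi_N$ that lie in a given set $\Delta_k$. We fix a curve $j$ and a time $t\notin\Delta_j$, and write $X=X^j$, $Y=Y^j$, $\Delta=\Delta_j$ and $D_N=\Delta\cap\pi_N$. For a sample of size $n\ge j$, put
$$
I(s)=\{k\le n:s\in\Delta_k\},\qquad J(s,u)=I(s)\cap I(u),\qquad J^*=\min_{s,u\in\pi_N}|J(s,u)|.
$$
The limit $J^*\to\infty$ refers to $n\to\infty$ with $N$ fixed, for a design in which all these sets grow without bound.

\begin{ass}\label{ass:model}
Every $f(s,\cdot)$ is continuous and strictly increasing, and the variance function $s\mapsto R(s,s)$ is known.
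\end{ass}

\begin{ass}\label{ass:design}
The variable $Y_t$ is integrable and not constant. For every $N$, the grid $\pi_N$ contains $t$ and the matrix $(R(s,u))_{s,u\in D_N}$ is invertible.
\end{ass}

These are the conditions under which \cite{ISSVV} works. There, the conditions on the grid enter through the construction of the estimator (step (iii) and Definition 3.1), and integrability is implicit in the conditional expectation. Let $\Phi_s$ be the distribution function of $X_s$. The construction is as follows.

\begin{enumerate}
\item[(i)] \textbf{Transformation and scores.} Let $\hat f(x)$ be the empirical quantile of order $\Phi_t(x)$ of the values $Y^k_t$, $k\in I(t)$, that is, the one of rank $\lceil|I(t)|\Phi_t(x)\rceil$. For $k\in A\subset I(s)$, the normal score, or proxy, of $X^k_s$ is
$$
\tilde X^k_{s,A}=\Phi_s^{-1}\Big(\frac1{|A|+1}\sum_{i\in A}\1_{Y^i_s\le Y^k_s}\Big).
$$

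\item[(ii)] \textbf{Covariance.} With $J=J(s,u)$, let
\begin{equation}\label{eq:Rhat}
\hat R(s,u)=\frac1{|J|}\sum_{k\in J}\tilde X^k_{s,A}\tilde X^k_{u,B}.
\end{equation}
Here either $A=B=J$ (\emph{pairwise ranking}), or $A=I(s)$ and $B=I(u)$ (\emph{marginal ranking}). The notation of \cite{ISSVV} admits both readings, and we treat both.

\item[(iii)] \textbf{Conditional mean.} With $\hat\bR=(\hat R(s,u))_{s,u\in D_N}$ and $\hat\bb=(\hat R(t,s))_{s\in D_N}$, let
$$
\hat m=\hat\bb^\top\hat\bR^{-1}\big(\tilde X^j_{s,I(s)}\big)_{s\in D_N}.
$$
The Moore--Penrose inverse is used if $\hat\bR$ is singular.

\item[(iv)] \textbf{Conditional variance.} Simulate a sequence of independent centered Gaussian vectors $Z$ with covariance $\hat R$, and let $\hat\rho_M$ be the mean square of the first $M$ residuals $Z_t-\hat\bb^\top\hat\bR^{-1}(Z_s)_{s\in D_N}$. Given the data, the residuals are independent centered normal variables, so that
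\begin{equation}\label{eq:rhohat}
\hat\rho_M=\frac{\hat\rho}M\sum_{i=1}^M\zeta_i^2,\qquad
\hat\rho=\big(\hat R(t,t)-\hat\bb^\top\hat\bR^{-1}\hat\bb\big)^+,
\end{equation}
with $\zeta_i$ independent and standard normal. If $\hat R$ is not positive semidefinite, the simulation is impossible and we take \eqref{eq:rhohat} as the definition.
\end{enumerate}

\begin{dfn}
The estimator with truncation level $L$ is
$$
\hat Y_t=\int_{-L}^L\hat f\big(\hat m+z\sqrt{\hat\rho_M}\big)\phi(z)\,dz.
$$
\end{dfn}

The first assertion below is \cite[Theorem 3.2]{ISSVV}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:design} hold, and let $\F_{D_N}$ increase to $\F_\Delta$. Then, with either ranking,
$$
\lim_{L\to\infty}\lim_{N\to\infty}\lim_{J^*\to\infty}\lim_{M\to\infty}\hat Y_t=\E[Y_t|\F^Y_\Delta]
$$
in probability. With pairwise ranking, all four limits hold almost surely.
\end{thm}

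\begin{rem}
The conditional variance is allowed to vanish. A decreasing $f(s,\cdot)$ is covered by changing the sign of $X_s$, and random sets $\Delta_k$ independent of the curves are covered by conditioning on them.
\end{rem}

\subsection{On the order of the limits}

The choice $L=\infty$ is considered in \cite{ISSVV} only for bounded $f$. The next result, which is not used for Theorem \ref{thm:main}, shows that a second moment suffices.

\begin{pro}\label{pro:joint}
In the setting of Theorem \ref{thm:main}, suppose that $\E Y_t^2<\infty$, and allow $L\in(0,\infty]$. Then, in probability,
$$
\lim_{N\to\infty}\ \lim_{\min(J^*,M,L)\to\infty}\hat Y_t=\E[Y_t|\F^Y_\Delta].
$$
\end{pro}

\appendix

\section{Preliminaries from probability}\label{sec:prelim}

Besides the strong law of large numbers, the continuous mapping theorem and the convergence theorems for integrals, we use the following facts; see \cite{Kallenberg} for the first three and \cite[Corollary 15.2]{Kechris} for the last.

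\begin{enumerate}
\item[(P1)] Two jointly Gaussian families that are uncorrelated with each other are independent.
\item[(P2)] (L\'evy.) If the $\sigma$-algebras $\mathcal G_N$ increase to $\mathcal G$ and $\E\xi^2<\infty$, then $\E[\xi|\mathcal G_N]\to\E[\xi|\mathcal G]$ almost surely and in $L^2(\Omega)$.
\item[(P3)] (Glivenko--Cantelli.) The empirical distribution functions of an i.i.d.\ sequence converge uniformly, with probability one, to the common distribution function.
\item[(P4)] A Borel injection $\R\to\R$ has a Borel range and a Borel inverse. For the continuous increasing maps of Theorem \ref{thm:main} this is elementary.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section \ref{sec:G}}

\begin{proof}[Proof of Theorem \ref{thm:G}]
(a) The process $m_\cdot(D)$ is $\F_D$-measurable. The centered Gaussian process $X-m_\cdot(D)$ is orthogonal to $H_D$, hence independent of $\F_D$ by (P1).

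(b) Let $S$ be the closed span of $K(u,\cdot)$, $u\in D$. The two conditions on $g_t$ say that $K(t,\cdot)-g_t\in S^\perp$ and $g_t\in S^{\perp\perp}=S$. They therefore characterize the projection of $K(t,\cdot)$ on $S$. The Wiener integral is a linear isometry that maps $S$ onto $H_D$ and $K(t,\cdot)$ to $X_t$, which gives both formulas.

(c) The difference $X_t-\bb^\top\bR^{-1}(X_u)_{u\in D}$ is orthogonal to each $X_u$, $u\in D$, and has the stated variance.

(d) By (a), $m_t(D_N)=\E[X_t|\F_{D_N}]$. Apply (P2), and recall that $\rho(t,t|D_N)=\|X_t-m_t(D_N)\|_2^2$.
\end{proof}

\subsection{Proofs for Section \ref{sec:F}}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
By (P4), $\F^Y_D=\F_D$. Integrate $|f(t,\cdot)|$ and then $f(t,\cdot)$ against the conditional law of Theorem \ref{thm:G}(a).
\end{proof}

Only the times in $D_N\cup\{t\}$ enter $\hat Y_t$, and their variances are positive by Assumption \ref{ass:design}. Standardizing $X$ at these times, and adjusting $f$ accordingly, changes neither the data nor $\Phi_t(\hat m+z\sqrt{\hat\rho_M})$, and hence leaves $\hat Y_t$ unchanged. We may thus assume that $\Phi_s=\Phi$. In the two lemmas, $s,u\in D_N\cup\{t\}$, possibly with $s=u$, and $J^*\to\infty$.

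\begin{lmm}\label{lem:bulk}
Let $A=I(s)$ or $A=J(s,u)$. Almost surely, for every $c>0$,
$$
\max_{k\in A}\big|\tilde X^k_{s,A}-X^k_s\big|\,\1_{|X^k_s|\le c}\to0
\qquad\text{and}\qquad
\sup_{|x|\le c}|\hat f(x)-f(t,x)|\to0.
$$
\end{lmm}

\begin{proof}
Let $a=|A|$, and let $U_1<\dots<U_a$ be the ordered values of the independent uniform variables $\Phi(X^k_s)$, $k\in A$. By (P3),
$$
\delta:=\max_{i\le a}|U_i-i/a|+1/a\to0\quad\text{almost surely}.
$$
Since $Y^k_s$ and $\Phi(X^k_s)$ have the same rank, $|\Phi(\tilde X^k_{s,A})-\Phi(X^k_s)|\le\delta$ for all $k\in A$. For $s=t$ and $A=I(t)$, we also have $\hat f(x)=f(t,\Phi^{-1}(U_i))$ with $i=\lceil a\Phi(x)\rceil$, and $|U_i-\Phi(x)|\le\delta$. Both claims follow, because $\Phi^{-1}$ and $f(t,\Phi^{-1}(\cdot))$ are uniformly continuous on a neighborhood of $[\Phi(-c),\Phi(c)]$.
\end{proof}

\begin{lmm}\label{lem:cov}
With either ranking, $\hat R(s,u)\to R(s,u)$ in $L^1(\Omega)$. With pairwise ranking, the convergence is also almost sure.
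\end{lmm}

\begin{proof}
Write $\xi_k,\eta_k$ for the two factors in \eqref{eq:Rhat}, omit the arguments $(s,u)$, and put $V=|J|^{-1}\sum_{k\in J}(\xi_k^2+\eta_k^2)$. For either sign, Lemma \ref{lem:bulk} and the strong law give, almost surely,
$$
V\pm2\hat R\ \ge\ \frac1{|J|}\sum_{k\in J}(\xi_k\pm\eta_k)^2\,\1_{|X^k_s|,|X^k_u|\le c}
\ \longrightarrow\ \E\big[(X_s\pm X_u)^2\,\1_{|X_s|,|X_u|\le c}\big].
$$
As $c\to\infty$ through the integers, the right side increases to $2\pm2R$. Hence
$\varepsilon:=\max_\pm\big(2\pm2R-(V\pm2\hat R)\big)^+$
tends to zero almost surely. Since $0\le\varepsilon\le4$, also $\E\varepsilon\to0$. By the definition of $\varepsilon$,
\begin{equation}\label{eq:key}
2|\hat R-R|\le V-2+\varepsilon.
\end{equation}

To bound $V$, note that for every integer $a\ge1$,
$$
\frac1{a+1}\sum_{i=1}^a\Phi^{-1}\Big(\frac i{a+1}\Big)^2\le\int_0^1\Phi^{-1}(p)^2\,dp=1.
$$
Indeed, attach to the point $i/(a+1)$ the interval of length $1/(a+1)$ on its left if the point is at most $1/2$, and on its right otherwise. These intervals do not overlap, and on each of them $(\Phi^{-1})^2$ is smallest at the attached point.

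Each rank is uniformly distributed and $|A|,|B|\ge|J|$, so $\E V\le2+2/|J|$. With pairwise ranking each rank occurs exactly once, so $V\le2+2/|J|$ almost surely. Both claims now follow from \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $(m_N,\rho_N)=(m_t(D_N),\rho(t,t|D_N))$, and define $(m,\rho)$ in the same way with $\Delta$. For finite $L$, the function
$$
\Psi_L(x,r)=\int_{-L}^Lf(t,x+z\sqrt r)\phi(z)\,dz
$$
is continuous on $\R\times[0,\infty)$. Let $\hat\Psi_L$ be the same integral with $\hat f$ in place of $f(t,\cdot)$. We claim that
\begin{align*}
\hat Y_t=\hat\Psi_L(\hat m,\hat\rho_M)
&\xrightarrow{M\to\infty}\hat\Psi_L(\hat m,\hat\rho)
\xrightarrow{J^*\to\infty}\Psi_L(m_N,\rho_N)\\
&\xrightarrow{N\to\infty}\Psi_L(m,\rho)
\xrightarrow{L\to\infty}\E[Y_t|\F^Y_\Delta].
\end{align*}

The first limit is almost sure. If $\hat\rho=0$, nothing depends on $M$. Otherwise $\hat\rho_M\to\hat\rho>0$ by \eqref{eq:rhohat}. As $\hat f$ is a step function with finitely many steps, the integrand converges for all but finitely many $z$, and bounded convergence applies.

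For the second limit, convergence is understood in probability, and almost surely in the case of pairwise ranking. Lemma \ref{lem:bulk} gives $\tilde X^j_{s,I(s)}\to X_s$ for $s\in D_N$. By Lemma \ref{lem:cov}, Theorem \ref{thm:G}(c) and the continuity of inversion at an invertible matrix, it follows that $(\hat m,\hat\rho)\to(m_N,\rho_N)$. Thus $\Psi_L(\hat m,\hat\rho)\to\Psi_L(m_N,\rho_N)$. Moreover,
$$
|\hat\Psi_L(\hat m,\hat\rho)-\Psi_L(\hat m,\hat\rho)|\le\sup_{|x|\le|\hat m|+L\sqrt{\hat\rho}}|\hat f(x)-f(t,x)|\to0
$$
by Lemma \ref{lem:bulk}, since $|\hat m|+L\sqrt{\hat\rho}$ has a finite limit.

The third limit holds almost surely by Theorem \ref{thm:G}(d) and the continuity of $\Psi_L$. The fourth holds almost surely by Theorem \ref{thm:formula}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:joint}]
Fix $N$ and $\ell<\infty$, and let $\min(J^*,M,L)\to\infty$. By \eqref{eq:rhohat}, $(\hat m,\hat\rho_M)\to(m_N,\rho_N)$ in probability. The argument for the second limit above then gives $\hat\Psi_\ell(\hat m,\hat\rho_M)\to\Psi_\ell(m_N,\rho_N)$ in probability.

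It remains to control the range $|z|>\ell$. On the event $G=\{|\hat m|\le\ell/6,\ \sqrt{\hat\rho_M}\le7/6\}$ and for such $z$, we have $|\hat m+z\sqrt{\hat\rho_M}|\le4|z|/3$. Since $\hat f$ is monotone, its absolute value at $\hat m+z\sqrt{\hat\rho_M}$ is at most $|\hat f(4z/3)|+|\hat f(-4z/3)|$. The Cauchy--Schwarz inequality and $\phi(z)^2\le e^{-z^2/9}\phi(4z/3)$ give, on $G$ and for $L\ge\ell$,
\begin{align*}
|\hat Y_t-\hat\Psi_\ell(\hat m,\hat\rho_M)|^2
&\le4\Big(\int_{|z|>\ell}|\hat f(4z/3)|\phi(z)\,dz\Big)^2\\
&\le4\int_\R\hat f(x)^2\phi(x)\,dx\int_{|z|>\ell}e^{-z^2/9}\,dz.
\end{align*}
Here $\int\hat f^2\phi=|I(t)|^{-1}\sum_{k\in I(t)}(Y^k_t)^2$ has mean $\E Y_t^2$. Also, $\limsup\PP(G^c)\le\PP(|m_N|\ge\ell/6)$ because $\rho_N\le1$. By Markov's inequality, for every $\gamma>0$,
$$
\limsup\PP\big(|\hat Y_t-\hat\Psi_\ell(\hat m,\hat\rho_M)|>\gamma\big)
\le\PP(|m_N|\ge\ell/6)+\frac{4\E Y_t^2}{\gamma^2}\int_{|z|>\ell}e^{-z^2/9}\,dz.
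$$
As $\ell\to\infty$, the right side vanishes and $\Psi_\ell(m_N,\rho_N)\to\E[Y_t|\F_{D_N}]$ by Theorem \ref{thm:formula}. Hence $\hat Y_t\to\E[Y_t|\F_{D_N}]$ in probability. The limit in $N$ follows from (P2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Dey} D. Dey, R. Ghosal, K. Merikangas and V. Zipunnikov. Functional principal component analysis for continuous non-Gaussian, truncated, and discrete functional data. arXiv:2306.15084, 2023.

\bibitem{Hajek} J. H\'ajek. Some extensions of the Wald--Wolfowitz--Noether theorem. \emph{Ann. Math. Statist.}, 32:506--523, 1961.

\bibitem{HNW} P. D. Hoff, X. Niu and J. A. Wellner. Information bounds for Gaussian copulas. \emph{Bernoulli}, 20:604--622, 2014.

\bibitem{ISSVV} P. Ilmonen, N. Shafik, T. Sottinen, G. Van Bever and L. Viitasaari. On optimal prediction of missing functional data with memory. arXiv:2208.09925, 2022.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

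\bibitem{Kallenberg} O. Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KW} C. A. J. Klaassen and J. A. Wellner. Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli}, 3:55--77, 1997.

\bibitem{KL} A. Kneip and D. Liebl. On the optimal reconstruction of partially observed functional data. \emph{Ann. Statist.}, 48:1692--1717, 2020.

\bibitem{Kraus} D. Kraus. Components and completion of partially observed functional data. \emph{J. R. Stat. Soc. Ser. B}, 77:777--801, 2015.

\bibitem{Pratt} J. W. Pratt. On interchanging limits and integrals. \emph{Ann. Math. Statist.}, 31:74--77, 1960.

\bibitem{RSZ} F. H. Ruymgaart, G. R. Shorack and W. R. van Zwet. Asymptotic normality of nonparametric tests for independence. \emph{Ann. Math. Statist.}, 43:1122--1135, 1972.

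\bibitem{ZU} Y. Zhao and M. Udell. Missing value imputation for mixed data via Gaussian copula. arXiv:1910.12845, 2019.

\end{thebibliography}

\end{document}
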